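# An Actor-Critic Algorithm With Linear Memory and Nearly Horizon-Free Regret in Finite Terminating MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Actor-critic algorithms are attractive because they do not store a model of the system. Their known guarantees deteriorate polynomially with the planning horizon, whereas those of model-based methods need not. We show that this loss can be avoided without a model. Consider a Markov decision process with $S$ states, $A$ actions, one-step rewards in $[0,1]$ and optimal total reward at most one, in which every policy terminates within $H$ steps in expectation. We give a tabular actor-critic algorithm that stores $O(SA)$ real numbers, observes only ordinary episodes, and does not know $H$. Given the number $K$ of episodes, its expected regret is $O(\sqrt{SAK\ln K})$ plus a polynomial, of high degree, in $SA$ and $\ln(HK)$. A simpler version finds an $\epsilon$-optimal policy with probability $1-\delta$ from $O(SA\,\epsilon^{-2}\ln(SA/\delta))$ episodes, plus a lower-order term in which $H$ enters polylogarithmically. Both leading terms match the lower bounds for one-step problems up to a logarithmic factor.**

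***Index Terms*—Actor-critic algorithms, Markov decision processes, policy Hessian, regret, sample complexity.**

## I. Introduction

Actor-critic algorithms [2] solve a *Markov Decision Process (MDP)* without estimating its transition probabilities. A critic evaluates the current policy from sample paths, and an actor uses the evaluation to adjust the policy. A basic question is how much speed is lost by doing without a model.

Wang and Paschalidis [1] identified ill-conditioning as a main obstacle. They derived a formula for the policy Hessian and combined a Newton-like actor with least squares critics. Their analysis gives no rate of convergence, and they note that the cost of the Hessian is quadratic in the number of parameters. They leave the discounted and total reward cases for future work. The latter case includes maximizing the probability that a robot completes its mission [3].

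In total reward problems, the apparent source of ill-conditioning is the length $H$ of an episode. Jiang and Agarwal [4] asked whether the number of episodes needed for learning must grow polynomially with $H$ when the total reward is at most one. It need not [5]. With $S$ states, $A$ actions and $K$ episodes, [6] obtained regret of order $\sqrt{SAK}+S^2A$ up to logarithmic factors, including powers of $\ln H$. The dependence on $H$ was removed in [7], [8], and with the optimal leading term in [9]. These papers treat episodes of fixed length, while [10] treats episodes that end in a terminal state. All of these methods keep a transition model or stored trajectories.

Following [11], an algorithm is called *model-free* if it uses much less memory than the $S^2A$ numbers of a model. Model-free algorithms attain optimal leading terms in several settings [12], [13], and optimal transition counts were obtained recently in [14], [15]. Their bounds contain powers of the horizon, or of a substitute such as the inverse of the smallest one-step cost. To our knowledge, no model-free counterpart of [6] was known, even with a suboptimal polynomial dependence on $S$ and $A$.

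This paper gives one for terminating MDPs with nonnegative rewards and optimal value at most one (Assumption A). Writing $N=SA$, we obtain expected regret
$$O\big(\sqrt{NK\ln K}+N^{36}\ln^{12}(NHK)\big)$$
with $O(N)$ stored numbers. One-step episodes already force regret $\Omega(\sqrt{NK})$ for $K\ge N$, and sample complexity $\Omega(N/\epsilon^2)$; see [6]. Thus, up to a logarithmic factor in the leading term, long episodes and linear memory together cost nothing. We have not optimized the lower-order term.

The proof rests on the fact that the absolute temporal differences in an episode have an expected sum that does not depend on $H$. This bounds the policy Hessian, so no Hessian has to be stored. It also leads to a critic whose errors along an entire episode have a small sum, although it stores no matrix.

Several ingredients come from earlier work:

- The critic is a sampled form of state reduction [16], and our sensitivity bound is a relative of the entrywise bound of [17].
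- A logarithmic barrier on visit counts is used in interior point methods [18] and for exploration in [19]. Normalized policy gradient steps are analyzed in [20].
- Growing a set of known states and entering it with a stored policy follow [21], [22].
- Reference values and total variance bounds follow [23], [24], [12].
- The final construction is a form of splitting for rare events [25].

Section II describes the model and Section III bounds the Hessian. Section IV presents the critic and the actor. Section V uses them for exploration and refinement, and Section VI proves the main theorems.

*Notation:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and prime denotes transpose. Products, quotients, inequalities and scalar functions of vectors are taken componentwise. Constants in $O(\cdot)$ are absolute.

## II. Markov Decision Processes

The MDP has a set $\mathbb X$ of $S$ states, $A\ge2$ actions, and a terminal state $\partial$. We write $a=(x,u)$ for one of the $N=SA$ state-action pairs. An episode starts from an unknown law $\nu$. Using $a$ produces a reward $g\in[0,1]$ and a next state $y\in\mathbb X\cup\{\partial\}$, with an unknown joint law that depends only on $a$. The mean reward is $\bar g(a)$ and the transition probabilities are $p(y|a)$.

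A *policy* $\sigma$ may use the past and private randomness. The actor uses the *Randomized Stationary Policies (RSPs)* $\mu_\theta(u|x)\propto e^{\theta(x,u)}$, $\theta\in\mathbb R^N$. Let $V^*(x)$ be the largest expected total reward from $x$.

**Assumption A:**
1) From every state and under every policy, the expected length of an episode is at most $H$.
2) $V^*(x)\le1$ for all $x$.

A stationary policy is then optimal from all states. The assumption covers reachability problems in which every policy terminates. It also covers discounted problems, by terminating with probability $1-\gamma$ per step and scaling the rewards by $1-\gamma$.

A *start law* is a vector $\lambda\ge0$ on $\mathbb X$ with sum at most one. A *run* from $\lambda$ starts at $x$ with probability $\lambda(x)$ and is otherwise empty. Let $\eta_\sigma(a)$ be the expected number of uses of $a$ in a run under $\sigma$. For $\sigma=\mu_\theta$ we write $\eta_\theta$.

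All functions of the state vanish at $\partial$. Define
$$DW(x,u)=\sum_yp(y|x,u)W(y)-W(x),\qquad \Psi_V=\bar g+DV .$$
Telescoping along a run gives, for every policy,
$$\langle\eta_\sigma,DW\rangle=-\langle\lambda,W\rangle.\tag{1}$$
Since $\Psi_{V^*}\le0$, it follows that
$$\operatorname{gap}(\sigma):=\langle\lambda,V^*\rangle-\langle\eta_\sigma,\bar g\rangle=\langle\eta_\sigma,|\Psi_{V^*}|\rangle\in[0,1].\tag{2}$$

The *truncation* to $\mathbb Y\subseteq\mathbb X$ treats every state outside $\mathbb Y$ as terminal. The learner finishes the actual episode with arbitrary actions, which cannot reduce the reward already collected. If an optimal policy visits $\mathbb X\setminus\mathbb Y$ with probability at most $\epsilon$, truncation lowers its value by at most $\epsilon$. A truncated MDP satisfies Assumption A, and we keep $S$ and $N$ as upper bounds on its size.

Sections III, IV and V-B use the following condition. Section V-A shows how the learner arranges it.

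**Assumption B:** Independent runs from $\lambda$ can be generated, and $\lambda(x)\ge h$ for all $x$, with $h>0$ known.

## III. Temporal Differences and the Policy Hessian

Fix an RSP, with visit counts $\eta$ and $\pi(x)=\sum_u\eta(x,u)$. For a function $r$ of the pair or of the state, and a function $W$ of the state, let
$$\|r\|_\eta=\langle\eta,|r|\rangle,\qquad \operatorname{TV}(W)=\mathbf E\sum_t|W(x_{t+1})-W(x_t)|,$$
where the sum is over a run.

**Lemma III.1:** Let $W$ be the value function of the RSP for a reward $r$ of arbitrary sign. For each state $z$,
$$\sum_{u,y}\eta(z,u)p(y|z,u)\,|r(z,u)+W(y)-W(z)|\le2\|r\|_\eta.\tag{3}$$
Consequently, $\operatorname{TV}(W)\le3S\|r\|_\eta$.

*Proof:* An excursion lasts from a visit to $z$ until the next visit or termination. Given that its first move is $(u,y)$, let $R(u,y)$ be its expected reward and $q(y)$ the probability that it ends by termination. Then
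$$r(z,u)+W(y)-W(z)=R(u,y)-q(y)W(z).$$
Excursions are disjoint parts of the run, so the terms $|R|$ contribute at most $\|r\|_\eta$ to (3).

If $z$ is visited, exactly one excursion ends by termination. The terms $q|W(z)|$ therefore contribute $\mathbf P(z\text{ is visited})\,|W(z)|$. This is at most the expected absolute reward from the first visit onward, hence at most $\|r\|_\eta$. Summing (3) over $z$ gives $\operatorname{TV}(W)\le(2S+1)\|r\|_\eta$. ∎

The next result is a tabular, total reward counterpart of [1, Thm. IV.2]. Let $\varphi(s)=e^s-1-s$.

**Theorem III.2 (Hessian of the Total Reward):** Let $W$ be the value function of $\mu_\theta$ for a fixed reward $r$, and put $b=\eta_\theta\,(r+DW)$. For $v\in\mathbb R^N$, let $\omega=\ln(\eta_{\theta+v}/\eta_\theta)$. Then
$$\langle\eta_{\theta+v}-\eta_\theta,r\rangle=\langle b,v\rangle+\langle b,\varphi(\omega)\rangle,\qquad\|\omega\|_\infty\le\sqrt{2S}\,\|v\|.\tag{4}$$
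In particular, $\langle\eta_\theta,r\rangle$ has gradient $b$ and Hessian $J'\operatorname{diag}(b)J$, where the rows $\nabla\ln\eta_\theta(a)$ of $J$ have norm at most $\sqrt{2S}$.

*Proof:* By (1) and $\langle\lambda,W\rangle=\langle\eta_\theta,r\rangle$, the left side of the identity equals $\langle\eta_{\theta+v},r+DW\rangle=\langle b,e^\omega\rangle$. We have $\sum_ub(x,u)=0$, and $\omega(x,u)-v(x,u)$ does not depend on $u$. Hence $\langle b,1+\omega\rangle=\langle b,v\rangle$, which proves the identity. The derivatives follow because $\omega=Jv+o(\|v\|)$.

Now take $r$ to be the indicator of $a$. By (3), the block of $\nabla\ln\eta_\theta(a)$ belonging to each state has absolute sum at most 2. It also has sum zero, so its squared norm is at most 2. This bounds the rows of $J$ for every $\theta$, and integration bounds $\omega$. ∎

For a known vector $c\in\mathbb R^N$, the actor will maximize
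$$\Phi(\theta)=\langle\eta_\theta,c\rangle+\sum_a\ln\eta_\theta(a).$$
Apply (4) with $r=c+1/\eta_\theta$ held fixed, and use $\omega=e^\omega-1-\varphi(\omega)$. This gives
$$\Phi(\theta+v)-\Phi(\theta)=\langle b,v\rangle-\langle1-b,\varphi(\omega)\rangle,\qquad b=1+\eta_\theta\,(c+DW),\tag{5}$$
where $W$ is the value function for the state reward
$$f(x)=\sum_u\mu_\theta(u|x)c(x,u)+A/\pi(x).\tag{6}$$

## IV. An Actor-Critic Routine

### A. Averaging Over Runs

Call a random variable $X\ge0$ *$h$-regular* if $\mathbf EX^j\le j!\,(\mathbf EX)(3\,\mathbf EX/h)^{j-1}$ for all integers $j\ge1$.

**Lemma IV.1:**
1) Under an RSP, $\sum_t\big(|f(x_t)|+|W(x_{t+1})-W(x_t)|\big)$ is $h$-regular for any functions $f$ and $W$.
2) A count that is positive with probability at least $h$, and geometric given that it is positive, is $h$-regular.
3) Let $|Z|\le X$ with $X$ $h$-regular, and let $0<\xi\le1$. The average of at least $27\ell/(h\xi^2)$ independent copies of $Z$ is within $\xi\,\mathbf EX$ of $\mathbf EZ$, except with probability $2e^{-\ell}$.

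*Proof:* See the Appendix. ∎

A *short batch* consists of $\lceil27\ell/(h\xi^2)\rceil$ fresh runs. The $k$th short batch of the entire algorithm uses $\ell=\ln(8Nk^2/\delta)$, and we apply part 3 to at most $N$ averages in it. All short batches are therefore accurate with probability at least $1-\delta/2$. The statements below hold as long as all batches have been accurate. An undefined estimate is set to zero.

We write $\Lambda=\ln(NH/(\epsilon\delta))$, where $\epsilon$ is the final accuracy. In every application, $1/h$ is polynomial in $N/\epsilon$ and the number of batches is polynomial in $N$ and $\Lambda$. Thus $\ell$ and $\ln(1/h)$ are $O(\Lambda)$.

### B. Critic Step

The critic estimates the value function $W$ of a known state reward $f$. Number the states and put $\mathbb X_i=\{\partial,1,\dots,i\}$. A *passage of level $i$* begins when state $i$ is visited and no such passage is in progress. It ends at the next visit to $\mathbb X_{i-1}$. Its *return* is the sum of $f(x_t)$ over its transitions, plus the value $\hat W$ already assigned to its final state.

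For $i=1,2,\dots$, the critic draws one short batch and sets $\hat W(i)$ to the average return of all level-$i$ passages in that batch. Only running sums are needed.

**Theorem IV.2:** If $60S^3\xi\le1$, then $\operatorname{TV}(\hat W-W)\le60S^3\xi\|f\|_\eta$.

*Proof:* Let $P$ be the transition matrix of the RSP. Let $W_i$ equal $\hat W$ on $\mathbb X_i$ and satisfy $W_i=f+PW_i$ elsewhere. Then $W_0=W$, the last $W_i$ is $\hat W$, and
$$W_i-W_{i-1}=d_i\psi_i,\qquad d_i=\hat W(i)-W_{i-1}(i),$$
where $\psi_i(x)$ is the probability of reaching $i$ before $\mathbb X_{i-1}$ from $x$. Let $n_i$ be the number of level-$i$ passages in a run and $m_i=\mathbf En_i$.

The function $\psi_i$ is the value function for $f_i=(I-P)\psi_i$. This reward vanishes outside $\mathbb X_i$ and is nonpositive on $\mathbb X_{i-1}$. At $i$, it is the probability of reaching $\mathbb X_{i-1}$ before returning. Each passage has one last visit to $i$, so $\pi(i)f_i(i)=m_i$. Since $\langle\pi,f_i\rangle=\langle\lambda,\psi_i\rangle\ge0$, we get $\|f_i\|_\eta\le2m_i$. Lemma III.1 yields $\operatorname{TV}(\psi_i)\le6Sm_i$.

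Condition on the earlier batches. Let $Z$ be the sum, over the passages in a run, of the return minus $W_{i-1}(i)$. The strong Markov property gives $\mathbf EZ=0$. Since passages are disjoint,
$$|Z|\le\sum_t\big(|f(x_t)|+|W_{i-1}(x_{t+1})-W_{i-1}(x_t)|\big).$$
Also, $n_i$ satisfies part 2 of Lemma IV.1. The batch averages thus obey $\bar n_i\ge m_i/2$ and $|\bar Z|\le\xi(\|f\|_\eta+\operatorname{TV}(W_{i-1}))$, and we have $d_i=\bar Z/\bar n_i$.

If $\operatorname{TV}(W_{i-1}-W)\le\|f\|_\eta$, then $|\bar Z|\le5S\xi\|f\|_\eta$ and
$$\operatorname{TV}(W_i-W_{i-1})\le60S^2\xi\|f\|_\eta .$$
Because $60S^3\xi\le1$, the premise holds for all $i$ by induction. Summing over $i$ proves the theorem. ∎

### C. Actor Step

The routine CENTER takes $c$, an initial $\theta_0$, and a bound $\Gamma$. It sets $\xi=1/(1100N^3\Gamma)$ and $\beta=1/(24NS)$, and repeats the following steps under $\mu_\theta$.

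1) Estimate $\pi$ by the average visit counts $\hat\pi$ in a short batch.
2) Run the critic for the reward $\hat f$ given by (6) with $\hat\pi$ in place of $\pi$, obtaining $\hat W$.
3) In a new short batch, let $\hat y(a)$ be the average of $\sum_t1\{a_t=a\}(\hat W(x_{t+1})-\hat W(x_t))$. Set
$$\hat b(x,u)=1+\hat\pi(x)\mu_\theta(u|x)c(x,u)+\hat y(x,u).$$
4) If $\|\hat b\|\le3/8$, return $(\theta,\hat W)$. Otherwise replace $\theta$ by $\theta+\beta\hat b/\|\hat b\|$.

**Proposition IV.3:** Suppose $\sup\Phi-\Phi(\theta_0)\le G$, and $\|c\|_{\eta_\theta}+N\le\Gamma$ whenever $\Phi(\theta)\ge\Phi(\theta_0)$. Then every step increases $\Phi$, and CENTER stops after $O((1+G)N^9\Gamma^2\Lambda/h)$ runs. At its output, $s=-(c+D\hat W)$ is positive, and every policy $\sigma$ satisfies
$$\frac12\sum_a\frac{\eta_\sigma(a)}{\eta_\theta(a)}\le\langle\eta_\sigma,s\rangle\le\frac32N+\langle\eta_\theta-\eta_\sigma,c\rangle.\tag{7}$$

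*Proof:* Consider an iteration with $\Phi(\theta)\ge\Phi(\theta_0)$. We have $\|f\|_\eta\le\Gamma$, $\|\hat f-f\|_\eta\le2\xi N$ and $\|\hat f\|_\eta\le2\Gamma$. Lemma III.1 and Theorem IV.2 give
$$\operatorname{TV}(\hat W-W)\le126S^3\xi\Gamma,\qquad\operatorname{TV}(\hat W)\le4S\Gamma.$$
Put $\tilde b=1+\eta_\theta(c+D\hat W)$. Then $\|\tilde b-b\|\le\operatorname{TV}(\hat W-W)$, and Lemma IV.1 gives $\|\hat b-\tilde b\|\le\xi\Gamma+4S\sqrt N\xi\Gamma$. These two errors sum to at most $131N^3\xi\Gamma\le1/8$.

Suppose $\|\hat b\|>3/8$, and let $v$ be the step. Then $\langle b,v\rangle\ge\frac23\beta\|\hat b\|$ and $\sum_a|1-b(a)|\le N+\sqrt N\|b\|\le4N\|\hat b\|$. By (4), $0\le\varphi(\omega)\le\omega^2\le2S\beta^2$. Equation (5) shows that $\Phi$ increases by at least
$$\beta\|\hat b\|\big(\tfrac23-8NS\beta\big)\ge\beta/8.$$
There are thus at most $1+192NSG$ iterations, each with at most $S+2$ batches.

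At termination, $\|\tilde b\|\le1/2$, so $1/2\le\eta_\theta s\le3/2$. This gives the first inequality in (7). By (1), $\langle\eta_\sigma,s+c\rangle$ is the same for all policies, which gives the second. ∎

A *reward-free call* has $c=0$, $\theta_0=0$ and $\Gamma=N$. Since $\eta_{\theta_0}\ge h/A$ and $\eta_\theta\le H$, we may take $G=N\ln(HA/h)$. Such a call uses $O(N^{12}\Lambda^2/h)$ runs and returns $\theta$ with
$$\sum_a\eta_\sigma(a)/\eta_\theta(a)\le3N\qquad\text{for every }\sigma.\tag{8}$$
This is the only place where $H$ enters the analysis.

## V. Exploration and Refinement

### A. Exploration

Here $\nu$ may be any start law that can be sampled. Given $\mathbb Y$ and an RSP $\rho$, a *roll-in* draws a target uniformly from $\mathbb X$ and follows $\rho$ from $\nu$ in the truncated MDP. If it reaches the target within $\mathbb Y$, the rest of the episode is a run starting there. Otherwise the run is empty. Let $\zeta$ be the resulting start law.

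The routine EXPLORE$(\epsilon)$ sets $p_0=\epsilon/(24NS)$, $\kappa=1/(8N)$ and $\mathbb Y=\emptyset$, and repeats two steps.

1) Make $\lceil3\ell/p_0\rceil$ runs from $\nu$ under $\rho$, counted as one short batch. Add to $\mathbb Y$ every state that is the first state outside $\mathbb Y$ in a fraction at least $2p_0$ of them. Stop if there is none.
2) Extend $\rho$ uniformly to the new states. Make a reward-free call on the truncated MDP with $\lambda=(1-\kappa)\nu+\kappa\zeta$, and replace $\rho$ by its output.

**Proposition V.1:** EXPLORE$(\epsilon)$ uses $O(N^{18}\Lambda^2/\epsilon)$ draws from $\nu$. At its output, every policy started from $\nu$ visits $\mathbb X\setminus\mathbb Y$ with probability at most $\epsilon$, and $\zeta(x)\ge\epsilon/(144N^2S^2)$ for all $x\in\mathbb Y$.

*Proof:* By Chernoff's bounds, except with probability $Se^{-\ell}$, Step 1 adds only states reached with probability at least $p_0$, and adds all those reached with probability at least $4p_0$.

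We show by induction that $\rho$ reaches each state of $\mathbb Y$ with probability at least $p_0/(6N)$. Step 1 preserves this property. In Step 2, Assumption B therefore holds with $h=\kappa p_0/(6NS)$.

Write $\eta^\nu_\sigma$ for visit counts from $\nu$ in the truncated MDP. Since $\eta_\sigma\ge(1-\kappa)\eta^\nu_\sigma$, (8) gives
$$\sum_a\eta^\nu_\sigma(a)/\eta_\theta(a)\le3N/(1-\kappa)\le4N .$$
A roll-in followed by $\mu_\theta$ is itself a policy $\sigma'$ started from $\nu$. Hence
$$\eta_\theta\le(1-\kappa)\eta_\theta^\nu+\kappa\eta^\nu_{\sigma'}\le(1-\kappa)\eta^\nu_\theta+\eta_\theta/2 .$$
Combining the two displays, the new $\rho=\mu_\theta$ satisfies
$$\eta^\nu_\sigma\le6N\eta^\nu_\rho\qquad\text{for every }\sigma.\tag{9}$$

Let $x\in\mathbb Y$. Some policy reaches $x$ within $\mathbb Y$ with probability at least $p_0$. Let $\sigma$ follow that policy until $x$ and then follow $\rho$. Given that $x$ is reached, $\sigma$ and $\rho$ visit it equally often in expectation. So (9) shows that $\rho$ reaches $x$ with probability at least $p_0/(6N)$. This completes the induction and gives $\zeta\ge p_0/(6NS)$.

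For $x\notin\mathbb Y$, the probability that $\sigma$ exits at $x$ is $\nu(x)+\sum_a\eta^\nu_\sigma(a)p(x|a)$. At termination this is at most $6N\cdot4p_0=\epsilon/S$, by (9). Finally, there are at most $S$ calls, each with $1/h=O(N^5/\epsilon)$. ∎

### B. Refinement

For $0<\Delta\le1$, write $\Delta_\sigma=\Delta+\operatorname{gap}(\sigma)$. A pair $(V,\theta)$ is *$\Delta$-accurate* for $\lambda$ if, for every policy $\sigma$,
$$\langle\eta_\sigma,|\Psi_V|\rangle\le2\Delta_\sigma,\qquad\operatorname{gap}(\theta)\le\Delta,\qquad\sum_a\frac{\eta_\sigma(a)}{\eta_\theta(a)}\le\frac{14N\Delta_\sigma}{\Delta}.\tag{10}$$
By (8), $V=0$ and the output of a reward-free call are $1$-accurate.

Let $\epsilon$ be a power of $1/2$. The routine REFINE$(\epsilon)$ begins with this pair and performs the following *epoch* for $\Delta=1,\frac12,\dots,2\epsilon$. Its parameters are
$$\Upsilon=\Delta^{-2}+h^{-1},\quad\ell_\Delta=\ln\frac{16N\Delta}{\epsilon\delta},\quad\tau=\frac{\Delta}{6N},\quad L=8+\ln\frac{28N}{\Delta}.$$

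1) Draw a *long batch* of $B=\lceil10^6N\ell_\Delta\Upsilon\rceil$ runs under $\mu_\theta$. Let $\hat\Psi(a)$ be the average of $g+V(y)-V(x)$ over all uses of $a=(x,u)$.
2) Call CENTER from $\theta$ with $c=\hat\Psi/\tau$ and $\Gamma=5NL$, obtaining $(\theta^+,\hat W)$.
3) Set $V^+=V+\tau\hat W$.

**Lemma V.2:** If $(V,\theta)$ is $\Delta$-accurate, then, except with probability $4Ne^{-\ell_\Delta}$,
$$\langle\eta_\sigma,|\hat\Psi-\Psi_V|\rangle\le\Delta_\sigma/12\qquad\text{for every }\sigma.\tag{11}$$

*Proof:* *Variances.* For any $F$, applying (1) to $F^2$ gives
$$\sum_a\eta_\sigma(a)\operatorname{Var}_aF(y)\le\sum_a\eta_\sigma(a)\big(F(x)^2-(\mathbf E_aF(y))^2\big)\le2\|F\|_\infty\langle\eta_\sigma,|DF|\rangle .$$
For $F=V^*$, the bound is at most 2, because $DV^*\le0$.

Let $U=V-V^*$. The expected sum of $\Psi_V$ from $x$ under an optimal policy is $-U(x)$. Hence (10) gives $\langle\lambda,|U|\rangle\le2\Delta$ and $\|U\|_\infty\le2\Delta/h$. Also $DU=\Psi_V-\Psi_{V^*}$, so $\langle\eta_\sigma,|DU|\rangle\le3\Delta_\sigma$.

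Put $w(a)=\operatorname{Var}_a(g+V(y))$. Using $\operatorname{Var}_ag\le\bar g(a)$, we obtain
$$\langle\eta_\sigma,w\rangle\le3\,(1+2+12\Delta\Delta_\sigma/h)\le36\Delta\Delta_\sigma\Upsilon.\tag{12}$$
Moreover, $g+V(y)$ lies in an interval of length $2+4\Delta/h\le4\Delta\Upsilon$.

*Counts.* Fix $a=(x,u)$ and let $h'=\min(h,\Delta)\ge1/\Upsilon$. Consider a policy that, on starting at $x$, uses $u$ and then $\mu_\theta$ with probability $h'/\lambda(x)$, and otherwise acts optimally. Its gap is at most $\Delta$. By (10), it uses $a$ at most $28N\eta_\theta(a)$ times in expectation. Comparing expected counts from a first use of $a$, we see that $\mu_\theta$ uses $a$ with probability at least $h'/(28N)$.

Parts 2 and 3 of Lemma IV.1, with $\xi=1/2$, now apply. Except with probability $2e^{-\ell_\Delta}$, the batch contains at least $n(a)=B\eta_\theta(a)/2$ uses of $a$.

*Averages.* Successive outcomes of $a$ are independent and identically distributed. Their averages form a reverse martingale. By Doob's inequality, Bernstein's bound for sample size $\lceil n(a)\rceil$ therefore holds simultaneously for all larger sizes. Except with probability $2e^{-\ell_\Delta}$,
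$$|\hat\Psi(a)-\Psi_V(a)|\le\sqrt{\frac{2w(a)\ell_\Delta}{n(a)}}+\frac{4\Delta\Upsilon\ell_\Delta}{3n(a)} .$$
By (10), $\sum_a\eta_\sigma(a)/n(a)\le28N\Delta_\sigma/(B\Delta)$. The Cauchy–Schwarz inequality and (12) bound the left side of (11) by $(\sqrt{2016\,\iota}+38\,\iota)\Delta_\sigma$, where $\iota=N\ell_\Delta\Upsilon/B\le10^{-6}$. This is less than $\Delta_\sigma/12$. ∎

The failure probabilities of the long batches in one call of REFINE sum to at most $\delta/4$.

**Proposition V.3:** Suppose $(V,\theta)$ is $\Delta$-accurate and (11) holds. Then Step 2 uses $O(N^{12}\Lambda^4/h)$ runs, all under RSPs with gap at most $L\Delta/5$. The pair $(V^+,\theta^+)$ is $\Delta/2$-accurate for every start law $\lambda^+$ with $\lambda/2\le\lambda^+\le\lambda$.

*Proof:* By (1), (2) and (11), any two policies satisfy
$$\tau\langle\eta_{\sigma'}-\eta_\sigma,c\rangle\le\tfrac16\Delta+\tfrac{13}{12}\operatorname{gap}(\sigma)-\tfrac{11}{12}\operatorname{gap}(\sigma').\tag{13}$$
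Take $\sigma=\mu_\theta$. Since (10) gives $\eta_{\theta'}\le(28N/\Delta)\eta_\theta$ for every $\theta'$,
$$\Phi(\theta')-\Phi(\theta)\le NL-5N\operatorname{gap}(\theta')/\Delta .$$
We may thus take $G=NL$. If $\Phi(\theta')\ge\Phi(\theta)$, then $\operatorname{gap}(\theta')\le L\Delta/5$, and (10) and (11) give
$$\|c\|_{\eta_{\theta'}}+N\le\tfrac{25}{2}N(1+L/5)+N\le5NL.$$
Proposition IV.3 applies and proves the first claim.

Combining (7) and (13) gives
$$0\le\tau\langle\eta_\sigma,s\rangle\le\tfrac5{12}\Delta+\tfrac{13}{12}\operatorname{gap}(\sigma)-\tfrac{11}{12}\operatorname{gap}(\theta^+).\tag{14}$$
Since $\Psi_{V^+}=-\tau s-(\hat\Psi-\Psi_V)$, it follows that
$$\langle\eta_\sigma,|\Psi_{V^+}|\rangle\le\tfrac12\Delta+\tfrac76\operatorname{gap}(\sigma).$$
Taking $\sigma$ optimal in (14) gives $\operatorname{gap}(\theta^+)\le\Delta/2$. By (7) and (14),
$$\sum_a\eta_\sigma(a)/\eta_{\theta^+}(a)\le5N+13N\operatorname{gap}(\sigma)/\Delta .$$
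So (10) holds for $\lambda$ and $\Delta/2$, with 7 in place of 14.

To pass to $\lambda^+$, replace $\sigma$ by the policy that, from initial state $x$, follows $\sigma$ with probability $\lambda^+(x)/\lambda(x)$ and otherwise acts optimally. Its gap for $\lambda$ equals the gap of $\sigma$ for $\lambda^+$, and its visit counts are at least as large. The change of start law does not increase $\operatorname{gap}(\theta^+)$, and it reduces $\eta_{\theta^+}$ by a factor of at most 2. ∎

## VI. Convergence

The algorithms below store a bounded number of vectors of length $O(N)$, holding parameters, values and running sums. They never use the value of $H$.

### A. Sample Complexity

**Theorem VI.1:** Under Assumption A, for $\epsilon,\delta\in(0,1)$, there is an algorithm storing $O(N)$ real numbers with the following property. With probability at least $1-\delta$, it stops after
$$O\Big(\frac N{\epsilon^2}\ln\frac N\delta+\frac{N^{18}}\epsilon\ln^5\frac{NH}{\epsilon\delta}\Big)$$
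episodes and returns an RSP whose expected total reward is at least $\langle\nu,V^*\rangle-\epsilon$.

*Proof:* Let $\epsilon'$ be the largest power of $1/2$ not exceeding $\epsilon/3$. Call EXPLORE$(\epsilon')$, and then REFINE$(\epsilon')$ on the truncated MDP with $\lambda=(\nu+\zeta)/2$. Each run uses one episode, and $1/h=O(N^4/\epsilon)$.

The terms $N\ell_\Delta\Delta^{-2}$ in the long batches sum to $O(N\epsilon^{-2}\ln(N/\delta))$. Propositions V.1 and V.3 bound all other runs by $O(N^{18}\Lambda^5/\epsilon)$.

Extend the final RSP uniformly outside $\mathbb Y$. Since $\nu\le2\lambda$ on $\mathbb Y$, it loses at most $2\epsilon'$ from $\nu$ in the truncated MDP. Truncation loses at most $\epsilon'$. ∎

### B. Regret

The expected regret $\mathcal R_K$ is $K\langle\nu,V^*\rangle$ minus the expected reward collected in the first $K$ episodes. By (2), every episode contributes between 0 and 1, conditionally on the past. Stopping a procedure after $K$ episodes can therefore only reduce its regret.

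**Lemma VI.2:** Consider an MDP whose runs are initial parts of actual episodes and whose optimal value from $\nu$ is at least $\langle\nu,V^*\rangle-\epsilon$. Suppose a run from a law $\zeta\ge h_0$ can be generated with expected regret $O(1)$. Use the start laws
$$\lambda_\Delta=(\nu+\Delta\zeta)/2,$$
spending no episode on the remaining probability. Then, for $\Delta\ge\epsilon$, a run from $\lambda_\Delta$ under $\mu_\theta$ has expected regret $O(\Delta+\operatorname{gap}(\theta))$. Up to the first inaccurate batch, REFINE$(\epsilon)$ has expected regret
$$O\big(N\epsilon^{-1}\ln(N/\delta)+N^{12}\Lambda^6/h_0\big).$$

*Proof:* A run from $\nu$ has regret at most $\epsilon+2\operatorname{gap}(\theta)$, whatever is done after it ends. The law $\zeta$ is used with probability $\Delta/2$. This proves the first claim.

Successive start laws satisfy the condition of Proposition V.3, with $h=\Delta h_0/2$. The long batch of an epoch costs $O(\Delta B)=O(N\ell_\Delta(\Delta^{-1}+h_0^{-1}))$. Its call of CENTER costs $O(L\Delta\cdot N^{12}\Lambda^4/h)=O(N^{12}\Lambda^5/h_0)$, which also covers the initial call. Summing over the $O(\Lambda)$ epochs proves the lemma. ∎

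Exploring directly to accuracy $\epsilon$ would put a large power of $N$ in front of $1/\epsilon$. We avoid this by exploring twice to accuracy about $\sqrt\epsilon$.

**Theorem VI.3 (Regret):** Under Assumption A, for each $K\ge2$ there is an algorithm storing $O(N)$ real numbers such that
$$\mathcal R_K=O\big(\sqrt{NK\ln K}+N^{36}\ln^{12}(NHK)\big).$$

*Proof:* Since $\mathcal R_K\le K$, assume $K\ge N^{36}$. Put $\delta=1/K$. Let $\epsilon$ and $\epsilon_1$ be the largest powers of $1/2$ with
$$\epsilon\le\sqrt{N\ln K/K},\qquad84N\epsilon_1^2\le\epsilon .$$
The algorithm has four stages.

*Stage 1.* Call EXPLORE$(\epsilon_1)$, obtaining $\mathbb Y_1$ and $\zeta_1$. Then call REFINE$(\epsilon_1)$ on the truncation, as in Lemma VI.2. The regret is $O(N^{18}\Lambda^6/\epsilon_1)$.

The output $\theta_1$ satisfies (10) with $\Delta=\epsilon_1$ and $\lambda=(\nu+\epsilon_1\zeta_1)/2$. Call a run from this law under $\mu_{\theta_1}$ a *baseline run*. It has regret $O(\epsilon_1)$, whatever is done after it leaves $\mathbb Y_1$. It exits at $x\notin\mathbb Y_1$ with probability
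$$\chi(x)=\nu(x)/2+\sum_a\eta_{\theta_1}(a)p(x|a),$$
and $\sum_x\chi(x)\le\epsilon_1$ by Proposition V.1.

Let $\sigma^*$ be a stationary optimal policy of the original MDP, and $\chi^*$ its exit law from $\nu$. Consider the policy that follows $\sigma^*$ on the component $\nu/2$ of $\lambda$ and is optimal for the truncation on the other component. Its gap is at most $\epsilon_1/2$, so (10) gives $\eta^\nu_{\sigma^*}/2\le21N\eta_{\theta_1}$. Hence $\chi^*\le42N\chi$.

*Stage 2.* Define a start law $\nu_1$ as follows. Make up to $1/\epsilon_1$ baseline runs, stop at the first exit from $\mathbb Y_1$, and start from the exit state. If there is no exit, the run is empty. A draw from $\nu_1$ has regret $O(1)$, and
$$\nu_1\ge\chi\sum_{j=0}^{1/\epsilon_1-1}(1-\epsilon_1)^j\ge\frac{\chi}{2\epsilon_1}\ge\frac{\chi^*}{84N\epsilon_1}.\tag{15}$$
Call EXPLORE$(\epsilon_1)$ on the original MDP with $\nu_1$ in place of $\nu$, obtaining $\mathbb Y_2$ and $\zeta_2$. The regret is $O(N^{18}\Lambda^2/\epsilon_1)$.

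*Stage 3.* Form an MDP on disjoint copies of $\mathbb Y_1$ and $\mathbb Y_2$. An episode is in the first copy until it first visits a state outside $\mathbb Y_1$. From then on it is in the second copy, and it is treated as finished when it is outside $\mathbb Y_2$. This MDP has at most $2N$ pairs and satisfies Assumption A.

By (15) and Proposition V.1, $\sigma^*$ is cut off with probability at most $84N\epsilon_1^2\le\epsilon$. The law $\zeta=(\zeta_1+\zeta_2)/2$, with each term on its own copy, is $\Omega(\epsilon_1/N^4)$ at every state and can be sampled with regret $O(1)$. Call REFINE$(\epsilon)$ as in Lemma VI.2, with $2S$ and $2N$ in place of $S$ and $N$. The regret is
$$O\big(N\epsilon^{-1}\ln K+N^{16}\Lambda^6/\epsilon_1\big).$$

*Stage 4.* Follow the resulting policy in all remaining episodes. Each has regret at most $3\epsilon$.

Some batch is inaccurate with probability at most $\delta$, which adds at most $K\delta=1$. Since $1/\epsilon_1=O((NK)^{1/4})$,
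$$\mathcal R_K=O\big(\sqrt{NK\ln K}+N^{18}\Lambda^6(NK)^{1/4}\big).$$
The last term is at most $\sqrt{NK}+N^{36}\Lambda^{12}$, and $\Lambda=O(\ln(NHK))$. ∎

## VII. Conclusions and Future Work

Under Assumption A, an actor-critic algorithm with linear memory attains the optimal leading terms for regret and sample complexity, up to logarithmic factors that do not involve the horizon. The policy Hessian enters only the analysis. Its bound permits a stepsize independent of the episode length, and state reduction takes the place of a least squares critic.

The results have three limitations. The policy has one parameter per state-action pair, so function approximation is not covered. The lower-order terms are far too large for practical use. Episodes must end through a terminal state; a fixed deadline, under which optimal policies depend on the clock, is not covered. Each of these is a direction for future work.

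## Appendix
### Proof of Lemma IV.1

We use the classical energy inequality. Let $Y_t\ge0$ be adapted to a filtration $\mathcal F_t$, put $X_t=\sum_{i\ge t}Y_i$, and suppose $\mathbf E[X_t|\mathcal F_t]\le M$ for all $t$. Since $X_t^j\le j\sum_{i\ge t}Y_iX_i^{j-1}$, induction on $j$ gives
$$\mathbf E[X_t^j|\mathcal F_t]\le j!\,M^{j-1}\,\mathbf E[X_t|\mathcal F_t].\tag{16}$$

For part 1, call the sum $X$, let $m=\mathbf EX$, and let $\mathcal F_t$ include $x_{t+1}$. Assumption B gives $\mathbf E_xX\le m/h$ for each initial state $x$. Since $X\ge|f(x_0)|+|W(x_0)|$, we also have $|f|+|W|\le m/h$. Each term of $X$ is thus at most $2m/h$, and (16) applies with $M=3m/h$.

For part 2, let $T$ be the geometric variable. Then (16) gives $\mathbf ET^j\le j!(\mathbf ET)^j$, and $\mathbf ET$ is at most $1/h$ times the mean of the count.

For part 3, let $m=\mathbf EX$ and $M=3m/h$. We use Bernstein's inequality [26, Thm. 2.10]. If independent variables satisfy $\sum_i\mathbf E|Z_i|^j\le\frac{j!}2vM^{j-2}$ for all $j\ge2$, their centered sum exceeds $\sqrt{2v\ell}+M\ell$ in absolute value with probability at most $2e^{-\ell}$. For $B$ copies of $Z$, we may take $v=2BmM$. The error of the average is then at most
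$$2\sqrt{mM\ell/B}+M\ell/B\le\big(\tfrac23\xi+\tfrac19\xi^2\big)m\le\xi m.\qquad∎$$
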